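# A MODIFIED POLICY ITERATION WITH RATES INDEPENDENT OF GRID SIZE AND PERIOD LENGTH IN SMOOTH, STRONGLY CONCAVE GROWTH MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the number of policy iteration steps needed to solve a stochastic growth model under piecewise linear interpolation. Known estimates deteriorate as the grid size $h$ goes to 0 and the discount factor $\beta$ goes to 1. We consider unconstrained models with finitely many shock states, in which the curvature of the return function lies between $N$ and $\kappa N$ for a positive definite quadratic form $N$. After a modification of the policy evaluation step, the error contracts at every grid point by the factor $1-1/\kappa$, up to a discretization term of order $h^2/(1-\beta)$. This factor survives the passage to continuous time. The result holds on grids that cover the whole space, and on bounded grids as long as the policies stay within them. If the second derivatives are Lipschitz and the optimal policy stays within a bounded grid, a smoothed step converges locally with order greater than one, uniformly in $h$ and in the period length. When both results apply, any accuracy $\varepsilon$ above the discretization level is reached in $O(\log\log(1/\varepsilon))$ steps, for a given discount rate and initial error. In contrast, in the limit of fine grids the unmodified algorithm may converge only linearly, at a rate arbitrarily close to $\beta$, even in a scalar linear-quadratic model.

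**Key words.** policy iteration, optimal growth, mesh independence, superlinear convergence, Euler equation residuals, complexity

**AMS subject classifications.** 49M15, 65K05, 90C39, 90C40

**1. Introduction.** Policy iteration (Howard (1960)) is popular in economics because it seems to need few steps, however fine the grid and however close the discount factor is to 1. Santos and Rust (2004) looked for an explanation in concave growth models. Under concavity and regularity hypotheses they proved convergence of orders 1.5 and 2. Their constants grow like $1/h$ and $1/h^2$, and like $1/(1-\beta)$. Hence the estimates take effect only when the error is already of order $h^2$, the size of the discretization error. They give no bound on the number of steps needed to get there, and Santos and Rust suspected that this number might be unbounded.

The question is most pressing when periods are short. If a period has length $\Delta$ and the discount rate is $\rho$, then $1-\beta=\rho\Delta$, and the Hessian of the one-period return has condition number of order $\Delta^{-2}$. The method of successive approximations then needs on the order of $1/\Delta$ steps. One would like a version of policy iteration whose step count is unaffected by $\Delta$ and $h$.

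We construct such an algorithm for smooth, strongly concave models without constraints. The shocks follow an arbitrary finite Markov chain, and the deterministic case is included. All upper bounds hold up to a term of order $h^2/(1-\beta)$, the order of the usual bound on the discretization error (Santos and Vigo-Aguiar (1998)).

Our first result is global. Suppose that the curvature of the return function is within a factor $\kappa$ of a known quadratic form. Each step then multiplies the error by at most $1-1/\kappa$ (Theorem 5.1). This factor does not depend on the grid, the discount factor, the dimension, the shocks, or the conditioning of the quadratic form. On a bounded grid the policies must stay within the grid, and we give a sufficient condition for this.

Our second result is local. Suppose also that the second derivatives are Lipschitz and that the optimal policy stays within a bounded grid. A smoothed improvement step then converges with order greater than one, with constants independent of $h$ and $\Delta$ (Theorem 5.5). When the hypotheses of both results hold, an initial error $\varepsilon_0$ is reduced to $\varepsilon$ in

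$$O\big(1+\log^+\varepsilon_0+\log^+(1/\rho)+\log\log(1/\varepsilon)\big)$$

steps, uniformly in $h$ and $\Delta$ (Corollary 5.6).

Some modification of the algorithm is necessary. We exhibit a scalar linear-quadratic model and a concave initial guess for which the standard algorithm, in the limit $h\to0$, converges linearly at a rate arbitrarily close to $\beta$ (Theorem 6.3). This confirms the suspicion of Santos and Rust. The cause is a loss of concavity. If the iterates remain concave and a curvature bound and a boundary condition hold, the standard algorithm does have a rate independent of $h$ and $\Delta$ away from the boundary (Theorem 6.1).

Section 2 reviews earlier work. Sections 3 and 4 present the model and the algorithm, and section 5 contains the main results. Section 6 deals with the standard algorithm, and section 7 concludes.

**2. Background.** Puterman and Brumelle (1979) identified policy iteration with Newton's method. For finite problems, the step counts of Ye (2011) and Scherrer (2016) grow with the number of states and with $1/(1-\beta)$. Without restrictions on discounting, exponentially many steps may be needed (Fearnley (2010), Zhong and Ye (2026)). For linear-quadratic problems, iteration over stabilizing linear policies converges quadratically (Hewer (1971)).

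In continuous time, rates that involve no grid are known under nondegenerate diffusion (Kerimkulov, Šiška, and Szpruch (2020), Gomes et al. (2026)). The capital stock in a growth model is not subject to such noise. For deterministic problems, Tang, Tran, and Zhang (2023) obtain a geometric rate with a prefactor exponential in $1/h$. Cho and Kim (2026) obtain a sufficient step count of order $h^{-1}\log(1/h)$ and a quadratic estimate with a constant of order $h^{-2}$. Reisinger, Stockinger, and Zhang (2022) allow degenerate noise and prove linear convergence of an adjoint-based policy gradient method, under conditions such as a short horizon or heavy discounting. These papers do not assume concavity in the state, which is essential here. For a fixed period length, turnpike theory (McKenzie (1976)) suggests rates that do not depend on $\beta$. But the turnpike rate per period is itself $1-O(\Delta)$.

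Several of our ingredients are borrowed. Linear-quadratic approximation along a path is the basis of differential dynamic programming (Jacobson and Mayne (1970)). Envelopes of quadratic functions are used in max-plus methods (see Akian, Chancelier, and Tran (2018)). Santos (2000) bounds approximation errors by Euler equation residuals. The factor $1-1/\kappa$ is that of the preconditioned gradient method in static optimization (cf. Lu, Freund, and Nesterov (2018)). Smoothing within Newton's method goes back to Moser (1961), and Gomes et al. (2026) use it to obtain a conditional, local convergence criterion for finite-horizon equations with small viscosity. The new point in the global analysis is that a gradient step in the space of all history-dependent plans can be matched by a stationary policy on the original grid.

**3. A reduced form model with bounded curvature.** Let $k\in\mathbb R^\ell$ be the endogenous state. The shock $z$ follows a Markov chain on a finite set $Z$ with transition matrix $Q$. Interpolation in $z$, as in Santos and Rust (2004), produces such a chain. Write $QU(y,z)=\sum_{z'}Q(z,z')U(y,z')$. Concavity and differentiation never refer to $z$.

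A *plan* from $(k,z_0)$ is a sequence with $x_0=k$ in which $x_{t+1}$ is a function of $z_0,\dots,z_t$. For $0<\beta<1$, the value function and the Bellman operator are

$$V^*(k,z_0)=\sup_{\text{plans}}\ \mathbb E\sum_{t\ge0}\beta^tv(x_t,x_{t+1},z_t),\qquad TU(k,z)=\sup_{y\in\mathbb R^\ell}\,[v(k,y,z)+\beta QU(y,z)].$$

We use the same letter for a quadratic form and its symmetric matrix.

*Assumption* 1. There are a positive definite quadratic form $N$ on $\mathbb R^{2\ell}$ and a number $\kappa\ge1$ such that $v+\frac12N$ is concave and $v+\frac\kappa2N$ is convex in $(k,y)$, for every $z$.

Then $v$ has a Lipschitz gradient $(v_1,v_2)$. With $v,v_1,v_2$ evaluated at $(k,y,z)$, put

$$m_\sigma(\xi,\xi')=v+v_1\cdot\xi+v_2\cdot\xi'-\tfrac\sigma2N(\xi,\xi').$$

Assumption 1 gives

$$(3.1)\qquad m_\kappa(\xi,\xi')\le v(k+\xi,y+\xi',z)\le m_1(\xi,\xi').$$

Call a random sequence *square summable* if $\mathbb E\sum\beta^t|x_t|^2<\infty$. By (3.1), a sequence of pairs $(k_t,y_t)$ has a finite discounted return if and only if it is square summable. By standard arguments, $V^*$ is finite, concave, bounded above, and of quadratic growth, and $V^*=TV^*$. The maximum is attained at a unique point $g^*(k,z)$, and the plan generated by $g^*$ is optimal.

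Let $H(\xi)$ be the minimum of $\sum\beta^tN(\xi_t,\xi_{t+1})$ over sequences with $\xi_0=\xi$. This positive definite form solves an $\ell\times\ell$ Riccati equation. With $R=N_{22}+\beta H$ and $\Lambda=-R^{-1}N_{21}$, that equation reads

$$(3.2)\qquad N(\xi,\xi')+\beta H(\xi')=H(\xi)+R(\xi'-\Lambda\xi).$$

Taking $\xi'=\Lambda\xi$ shows that $\sqrt\beta\,\Lambda$ is a strict contraction in the norm $H^{1/2}$. Hence

$$(3.3)\qquad \sum_{t\ge0}\beta^{t/2}\|\Lambda^t\|<\infty.$$

LEMMA 3.1. *Under Assumption 1, the function $V^*+\frac\kappa2H$ is convex.*

*Proof.* Add $\pm\Lambda^t\xi$ to the optimal plan from $(k,z)$. By (3.1),

$$V^*(k+\xi,z)+V^*(k-\xi,z)-2V^*(k,z)\ge-\kappa H(\xi).$$

A continuous midpoint convex function is convex. $\square$

The following special case describes periods of length $\Delta$, with $i$ the rate of net investment.

*Assumption* 2. For some $0<\Delta\le1$ we have $v(k,y,z)=\Delta F(k,(y-k)/\Delta,z)$. The Hessian of $F$ in $(k,i)$ satisfies $I\preceq-D^2F\preceq\kappa I$ and has Lipschitz constant $L_F$. We write $\rho=(1-\beta)/\Delta$.

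The lower bound $I$ is a normalization. Assumption 2 implies Assumption 1, with the same $\kappa$ for every $\Delta$, and with

$$N(\xi,\xi')=\Delta|\xi|^2+|\xi'-\xi|^2/\Delta.$$

Here $H$ and $\Lambda$ are scalars. The number $H$ is the positive root of $\beta H^2+(\rho-\beta\Delta)H=1$, and $\Lambda=1/(1+\beta H\Delta)$. The trial sequence $\xi_t=(1-\Delta)^t\xi$ gives $H\le2$. Thus $\nabla V^*$ exists and has Lipschitz constant $2\kappa$.

*Remark* 3.2. Assumption 1 can be arranged for many models with interior solutions. Suppose it holds only on an open convex set. Then $f=-v-N/4$ satisfies

$$f(x)\ge f(x')+\nabla f(x')\cdot(x-x')+\|\nabla f(x)-\nabla f(x')\|^2/(2M)$$

on that set, with $M=2\kappa^2$ and the norm dual to $N^{1/2}$. A function with this property has a convex extension to the whole space with $M$-Lipschitz gradient (Azagra, Le Gruyer, and Mudarra (2018)). So $v$ has an extension satisfying Assumption 1 with $N/2$ and $4\kappa^2+1$. Optimal paths that stay in a compact subset of the original set remain optimal, because they are bounded and satisfy the Euler equations.

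**4. Policy iteration with a quadratic envelope.** Assumption 1 is in force in this section.

**4.1. Formulation of the algorithm.** Let $K$ be either $\mathbb R^\ell$ or a convex polytope with nonempty interior. Fix a locally finite triangulation of $K$ with vertices $k^j$ and simplices of diameter at most $h$. Let $\lambda_j(y)$ be the barycentric weights of $y\in K$. Functions given at the vertices are extended to $K$ by linear interpolation. Put

$$\omega=\tfrac\kappa2\sup H(k-k'),\qquad e_h=\frac{\omega}{1-\beta},$$

where the supremum is over pairs of points in a common simplex. Under Assumption 2 we have $e_h\le\kappa h^2/(1-\beta)$. If $U+\frac\kappa2H$ is convex, Jensen's inequality gives

$$(4.1)\qquad U(x+y)\le\sum_j\lambda_j(y)U(x+k^j)+\omega\qquad(x\in\mathbb R^\ell,\ y\in K).$$

A *policy* $g$ assigns a point of $K$ to each vertex and shock. Its transition operator is

$$P_gU(k,z)=\sum_j\lambda_j(g(k,z))\,QU(k^j,z).$$

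In the associated Markov chain, $y_t=g(k_t,z_t)$, and $k_{t+1}=k^j$ with probability $\lambda_j(y_t)$, independently of $z_{t+1}$. Conditional expectation at time $t$ is denoted by $\mathbb E_t$. The policy is *admissible* if $(k_t,y_t)$ is square summable from every initial state. This is automatic when $K$ is bounded.

The algorithm is as follows.

(i) *Initial step.* Choose an admissible policy $g_0$, for instance $g_0(k,z)=k$.

(ii) *Policy evaluation step.* Let $P=P_{g_n}$, and evaluate $v,v_1,v_2$ at $(k,g_n(k,z),z)$. Solve at the vertices

$$(4.2)\qquad V_n=v+\beta PV_n,$$

$$(4.3)\qquad p_n=v_1+\Lambda^\top b_n,\quad\text{where } b_n=v_2+\beta Pp_n,$$

$$(4.4)\qquad c_n=\tfrac12\,b_n\cdot R^{-1}b_n+\beta Pc_n.$$

(iii) *Envelope step.* For $\sigma>0$ define

$$\Phi_\sigma(\xi;k,z)=V_n(k,z)+\frac{c_n(k,z)}\sigma+p_n(k,z)\cdot\xi-\frac\sigma2H(\xi).$$

Let $W_n(\cdot,z)$ be the least concave function on $\mathbb R^\ell$ above all the paraboloids $x\mapsto\Phi_\kappa(x-k^j;k^j,z)$.

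(iv) *Policy improvement step.* At each vertex let $g_{n+1}(k,z)$ maximize $v(k,y,z)+\beta QW_n(y,z)$ over $y\in\mathbb R^\ell$. Return to (ii).

We call (ii)–(iv) an *envelope iteration*. Equation (4.2) is the usual policy evaluation. The vector $p_n$ is a shadow price, $b_n$ is the residual in the first-order condition, and $c_n$ is the discounted sum of squared residuals. Solved in order, the three systems are linear. Under Assumption 2 they amount to $\ell+2$ scalar systems of the usual size. If the $j$th paraboloid has its maximum $w_j$ at $x_j$, then

$$W_n(x,z)=\sup\Big\{\sum\theta_jw_j-\tfrac\kappa2H\Big(x-\sum\theta_jx_j\Big):\ \theta_j\ge0,\ \sum\theta_j=1\Big\},$$

so step (iv) is a concave program.

On an infinite grid, (4.2)–(4.4) are solved by their Neumann series. These converge for an admissible policy. Indeed, $a_t=(v_1+\Lambda^\top v_2)(k_t,y_t,z_t)$ is square summable, and

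$$p_n(k_t,z_t)=\mathbb E_t\sum_{j\ge0}(\beta\Lambda^\top)^ja_{t+j}.$$

By (3.3) and Minkowski's inequality, $p_n$ and $b_n$ are square summable along the chain. Hence $c_n$ is finite, and

$$(4.5)\qquad \beta^t\,\mathbb E\,\Phi_\sigma(\xi_t;k_t,z_t)\to0\quad\text{for every square summable }(\xi_t).$$

**4.2. Error bounds and monotonicity.** Fix an admissible policy $g_n$, and let $m_\sigma$ be centered at $(k,g_n(k,z),z)$.

LEMMA 4.1. *For every vertex, every $\sigma>0$, and all $\xi,\xi'$,*

$$(4.6)\qquad m_\sigma(\xi,\xi')+\beta P\Phi_\sigma(\xi';\cdot)=\Phi_\sigma(\xi;\cdot)-\tfrac\sigma2R\big(\xi'-\Lambda\xi-R^{-1}b_n/\sigma\big).$$

*Proof.* Put $u=\xi'-\Lambda\xi$. By (3.2), (4.2), and (4.3), the left side equals

$$V_n+\frac{\beta Pc_n}\sigma+p_n\cdot\xi-\frac\sigma2H(\xi)+b_n\cdot u-\frac\sigma2R(u).$$

Complete the square in $u$ and use (4.4). $\square$

The next result shows that $c_n$ measures the error at each vertex within a factor $\kappa$, up to the discretization term. It also provides a stopping rule.

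PROPOSITION 4.2. *For every vertex and every $\xi$ we have $\Phi_\kappa(\xi;k,z)\le V^*(k+\xi,z)$. Moreover, at every vertex,*

$$(4.7)\qquad c_n/\kappa\le V^*-V_n\le c_n+e_h.$$

*Proof.* Start the chain at $(k,z)$. Set $\xi_0=\xi$ and $\xi_{t+1}=\Lambda\xi_t+R^{-1}b_n(k_t,z_t)/\kappa$. This sequence is square summable by (3.3). By (4.6), (3.1), Bellman's equation, and the concavity of $V^*$,

$$\begin{aligned}\Phi_\kappa(\xi_t;k_t,z_t)-\beta\mathbb E_t\Phi_\kappa(\xi_{t+1};k_{t+1},z_{t+1})&\le v(k_t+\xi_t,y_t+\xi_{t+1},z_t)\\&\le V^*(k_t+\xi_t,z_t)-\beta\mathbb E_tV^*(k_{t+1}+\xi_{t+1},z_{t+1}).\end{aligned}$$

Multiply by $\beta^t$, take expectations, and sum. The terminal terms vanish by (4.5) and the quadratic growth of $V^*$. This proves the first assertion. For $\xi=0$ it is the left inequality in (4.7).

For the right inequality define instead

$$\xi_0=0,\qquad x_t=k_t+\xi_t,\qquad \xi_{t+1}=g^*(x_t,z_t)-y_t.$$

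By Lemma 3.1 and (4.1),

$$V^*(x_t,z_t)\le v(x_t,y_t+\xi_{t+1},z_t)+\beta\mathbb E_tV^*(x_{t+1},z_{t+1})+\omega.$$

Since $V^*$ is bounded above, it follows that

$$(4.8)\qquad V^*(k,z)\le\mathbb E\sum_t\beta^tv(x_t,y_t+\xi_{t+1},z_t)+e_h.$$

In particular the sum is finite, so $(x_t)$ and $(\xi_t)$ are square summable. By (3.1) and (4.6) with $\sigma=1$,

$$v(x_t,y_t+\xi_{t+1},z_t)\le\Phi_1(\xi_t;k_t,z_t)-\beta\mathbb E_t\Phi_1(\xi_{t+1};k_{t+1},z_{t+1}).$$

By (4.5), the sum in (4.8) is therefore at most $\Phi_1(0;k,z)=V_n(k,z)+c_n(k,z)$. $\square$

The plans used in this proof depend on the history through $\xi_t$. The following lemma allows a stationary policy to capture their gain.

LEMMA 4.3. *The function $W_n$ is finite and bounded above, $W_n+\frac\kappa2H$ is convex, and*

$$W_n\le TW_n\le V^*.$$

*Proof.* By Proposition 4.2 the concave function $V^*$ lies above every paraboloid. Hence $W_n\le V^*$ and $TW_n\le V^*$.

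The value $W_n(x,z)$ is the supremum of the finite convex combinations $\sum\theta_j\Phi_\kappa(\xi_j;k^j,z)$ with $\sum\theta_j(k^j+\xi_j)=x$. Replacing every $\xi_j$ by $\xi_j\pm\xi$ gives

$$W_n(x+\xi,z)+W_n(x-\xi,z)\ge2W_n(x,z)-\kappa H(\xi).$$

This proves the convexity assertion.

Finally, fix a vertex and $\xi$. Let $y=g_n(k,z)$ and $\xi'=\Lambda\xi+R^{-1}b_n/\kappa$. By (4.6), (3.1), and the concavity of $W_n$,

$$\begin{aligned}\Phi_\kappa(\xi;k,z)&\le v(k+\xi,y+\xi',z)+\beta\sum_j\lambda_j(y)QW_n(k^j+\xi',z)\\&\le v(k+\xi,y+\xi',z)+\beta QW_n(y+\xi',z)\le TW_n(k+\xi,z).\end{aligned}$$

Thus $TW_n$ lies above every paraboloid. It is concave, so it lies above $W_n$. $\square$

**5. Convergence properties of the algorithm.** We first prove a global linear estimate and then a local estimate of higher order.

**5.1. Global convergence.**

THEOREM 5.1. *Let Assumption 1 hold and let $g_0$ be admissible. If $K$ is bounded, suppose that the maximizers in step* (iv) *lie in $K$. Then every $g_n$ is admissible, and at every vertex*

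$$(5.1)\qquad 0\le V^*-V_{n+1}\le\Big(1-\frac1\kappa\Big)(V^*-V_n)+\Big(1+\frac1\kappa\Big)e_h.$$

*Consequently, at every vertex,*

$$0\le V^*-V_n\le\Big(1-\frac1\kappa\Big)^n(V^*-V_0)+(\kappa+1)e_h.$$

*Proof.* Suppose that $g_n$ is admissible. The maximizer in step (iv) exists and is unique, by strong concavity. Along the chain of $g_{n+1}$, Lemma 4.3 and (4.1) give

$$W_n(k_t,z_t)\le v(k_t,y_t,z_t)+\beta QW_n(y_t,z_t)\le v(k_t,y_t,z_t)+\beta\mathbb E_tW_n(k_{t+1},z_{t+1})+\omega.$$

Since $W_n$ is bounded above, summation shows that the discounted return of $g_{n+1}$ is at least $W_n-e_h$. Hence $g_{n+1}$ is admissible. By the definition of $W_n$ and (4.7), at every vertex

$$V_{n+1}\ge W_n-e_h\ge V_n+\frac{c_n}\kappa-e_h\ge V_n+\frac{V^*-V_n-e_h}\kappa-e_h.$$

This is the upper bound in (5.1). The lower bound follows from (4.7) applied to $g_{n+1}$. $\square$

For bounded $K$, put $\varepsilon_n=\max_{K\times Z}(V^*-V_n)$. By concavity $V^*\ge V_n$ on $K$. Theorem 5.1 and (4.1) give

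$$(5.2)\qquad\varepsilon_n\le(1-1/\kappa)^n\varepsilon_0+3\kappa e_h.$$

Whether the maximizers lie in $K$ can be checked during the computation. It can also be guaranteed in advance.

PROPOSITION 5.2. *Let Assumption 2 hold, let $K$ be bounded, and put $\bar\varepsilon=\varepsilon_0+3\kappa e_h$. Suppose that for every vertex and shock, $K$ contains the closed ball with center $g^*(k,z)$ and radius $2\Delta\sqrt{\kappa\bar\varepsilon}$. Then all maximizers in step* (iv) *lie in $K$.*

*Proof.* Suppose that $g_0,\dots,g_n$ take values in $K$, and let $e=V^*-W_n$. Since $W_n$ is concave, $W_n\ge V_n$ on $K$. So $e\le\bar\varepsilon$ on $K$ by (5.2). By Lemma 4.3 and $H\le2$, for all $y$ and $\xi$,

$$0\le e(y+\xi)\le e(y)+\nabla e(y)\cdot\xi+\kappa|\xi|^2.$$

Hence $|\nabla e|^2\le4\kappa e$. The objective in step (iv) is strongly concave with modulus $1/\Delta$, and its gradient at $g^*$ is $-\beta\nabla Qe(g^*)$. Therefore $|g_{n+1}-g^*|\le2\Delta\sqrt{\kappa\bar\varepsilon}$. $\square$

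*Remark* 5.3. Suppose that $F$ differs by a bounded function from a negative multiple of $|k|^2+|i|^2$, and let $g_0(k,z)=\Lambda k$. Fix $\rho$ and keep $h^2/\Delta$ bounded. Then $V^*$ differs by a bounded function from the value function of the quadratic model. The difference has a Lipschitz gradient, and hence a bounded gradient, so $g^*=\Lambda k+O(\Delta)$. Also, $1-\Lambda$ is of exact order $\Delta$, and $\bar\varepsilon$ is bounded independently of $K$. Thus a single large cube centered at the origin satisfies the condition of Proposition 5.2 for all small $\Delta$.

**5.2. Superlinear convergence.** We now need regularity of $V^*$ beyond its second derivatives. Santos (1991) established the existence of these derivatives, while Araujo (1991) showed that third derivatives may fail to exist. We prove a fractional estimate that is uniform in $\beta$ and $\Delta$. Put

$$\alpha=\frac1{24\kappa^2},\qquad\gamma=\frac\alpha{2+\alpha}=\frac1{48\kappa^2+1}.$$

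PROPOSITION 5.4. *Under Assumption 2 there is a constant $C$, depending only on $\kappa$ and $L_F$, such that for all $k,\xi,z$,*

$$|\nabla V^*(k+\xi,z)+\nabla V^*(k-\xi,z)-2\nabla V^*(k,z)|\le C|\xi|^{1+\alpha}.$$

*Proof.* Represent a plan by $w_t=(x_t,(x_{t+1}-x_t)/\Delta)$. Use the inner product $\langle w,w'\rangle=\mathbb E\sum\beta^t\Delta\,w_t\cdot w'_t$, with norm $\|\cdot\|$. Let $w$ and $w^\pm$ be the optimal plans from $k$ and $k\pm\xi$, under the same shocks. We first estimate $d_t=w_t^+-w_t=(\xi_t,\iota_t)$. The same estimates hold for $w^--w$.

Both plans satisfy $F_2(x,i,z)+\beta\nabla QV^*(x+\Delta i,z)=0$. The left side is strongly decreasing in $i$ with modulus 1, and it is $3\kappa$-Lipschitz in $x$. Hence $|\iota_t|\le3\kappa|\xi_t|$, and

$$(5.3)\qquad|d_t|\le4\kappa e^{3\kappa\Delta t}|\xi|.$$

Let $S_t=\mathbb E\sum_{j\ge t}\beta^j\Delta|d_j|^2$. From time $t$ on, the average of the two plans beats the average of their returns by at least $\frac18\mathbb E_t\sum_{j\ge t}\beta^{j-t}\Delta|d_j|^2$. By Lemma 3.1 this gain is at most $\kappa|\xi_t|^2/4$. Thus

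$$S_t\le2\kappa\beta^t\mathbb E|\xi_t|^2\le\frac{2\kappa}\Delta(S_t-S_{t+1}).$$

With $u=\Delta/(4\kappa)$ we get $S_t\le e^{-2ut}S_0$ and $S_0\le2\kappa|\xi|^2$. By (5.3) and the choice of $\alpha$, we have $|d_t|^{2\alpha}\le(4\kappa|\xi|)^{2\alpha}e^{ut}$. Summation by parts gives

$$\sum_{t\ge0}e^{ut}(S_t-S_{t+1})=S_0+(1-e^{-u})\sum_{t\ge1}e^{ut}S_t\le2S_0.$$

Therefore

$$(5.4)\qquad\mathbb E\sum_t\beta^t\Delta|d_t|^{2+2\alpha}\le C|\xi|^{2+2\alpha}.$$

Now let $\zeta=w^++w^--2w$ and

$$G=\nabla F(w^+)+\nabla F(w^-)-2\nabla F(w)=D^2F(w)\zeta+r.$$

The Taylor remainder of $\nabla F$ for an increment $d$ is at most $\min\{L_F|d|^2,\kappa|d|\}\le C|d|^{1+\alpha}$. So (5.4) gives $\|r\|\le C|\xi|^{1+\alpha}$.

Let $w'$ be any square summable plan, with initial point $x'_0$. The return of $w+sw'$ is at most $V^*(k+sx_0',z)$, with equality at $s=0$. Differentiating, we find $\langle\nabla F(w),w'\rangle=\nabla V^*(k,z)\cdot x'_0$, and similarly for $w^\pm$. If $X$ denotes the second difference in the statement, then

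$$\langle G,w'\rangle=X\cdot x'_0.$$

Take $w'=\zeta$, whose initial point is 0. Since $-D^2F\succeq I$, we obtain $\|\zeta\|\le\|r\|$, and hence $\|G\|\le(\kappa+1)\|r\|$. Next take $x'_t=(1-\Delta)^tX$, for which $\|w'\|^2\le2|X|^2$. This gives $|X|\le\sqrt2\,\|G\|\le C|\xi|^{1+\alpha}$. $\square$

Let $K$ be bounded, and fix a ball $B\subset K$ of radius $r_0$. For $0<\tau\le\frac12$ and $y\in K$ define

$$A_\tau U(y,z)=\frac1{(1-\tau)|B|}\int_BU\big(y+\tau(x-y),z\big)\,dx.$$

This uses only values of $U$ in $K$. A *smoothed iteration* with parameter $\tau\le\frac14$ lets $g_{n+1}(k,z)$ be a maximizer over $y\in K$ of

$$v(k,y,z)+\beta Q\widetilde V_n(y,z),\qquad\widetilde V_n=2A_\tau V_n-A_{2\tau}V_n,$$

and then computes $V_{n+1}$ from (4.2).

THEOREM 5.5. *Let Assumption 2 hold, let $K$ be bounded, and suppose that $g^*(k,z)\in K$ for every vertex and shock. If $\varepsilon_n\le\delta\le1/64$ and $\delta>0$, the smoothed iteration with $\tau=\delta^{1/(2+\alpha)}$ satisfies*

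$$\varepsilon_{n+1}\le\frac{C}\rho\,\delta^{1+\gamma}+e_h.$$

*The constant $C$ depends only on $\kappa,L_F,\ell,r_0$, and the diameter of $K$.*

*Proof.* Note that $\tau\le\delta^{1/3}\le\frac14$. For Lipschitz $U$, the vector $\nabla A_\tau U(y)$ is the average of $\nabla U$ over a ball of radius $\tau r_0$ in $K$. By the divergence theorem its norm is at most $\ell\max_K|U|/(\tau r_0)$. We apply this to $U=V^*-V_n$.

Next, $\nabla(2A_\tau V^*-A_{2\tau}V^*)-\nabla V^*$ is, up to sign, an average of second differences of $\nabla V^*$ with steps $\tau(x-y)$. By Proposition 5.4, we conclude that on $K$

$$|\nabla\widetilde V_n-\nabla V^*|\le\nu:=C(\delta/\tau+\tau^{1+\alpha})=2C\delta^{(1+\gamma)/2}.$$

Fix a vertex, and let $y=g_{n+1}(k,z)$ and $y^*=g^*(k,z)$. Consider the one-period loss

$$l=V^*(k,z)-v(k,y,z)-\beta QV^*(y,z).$$

Since $y^*$ is feasible in the smoothed maximization, $l\le\nu|y-y^*|$. By strong concavity, $l\ge|y-y^*|^2/(2\Delta)$. Hence $l\le2\Delta\nu^2$.

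At the vertex, $V^*-V_{n+1}=l+\beta Q(V^*-V_{n+1})(y,z)$. Using (4.1) to pass from the vertices to $K$, we get

$$\varepsilon_{n+1}\le2\Delta\nu^2+\beta\varepsilon_{n+1}+\omega.$$

Divide by $1-\beta=\rho\Delta$. $\square$

COROLLARY 5.6. *Let Assumption 2 hold and let $K$ be bounded. Suppose that at the vertices both $g^*$ and the maximizers in step* (iv) *lie in $K$, as is the case under the condition of Proposition 5.2. Let $6\kappa e_h\le\varepsilon\le1/3$. Then envelope iterations followed by smoothed iterations achieve $\varepsilon_n\le\varepsilon$ with*

$$n\le C'\big(1+\log^+\varepsilon_0+\log^+(1/\rho)+\log\log(1/\varepsilon)\big).$$

*The constant $C'$ depends only on $\kappa,L_F,\ell$, and $K$. It does not depend on $h$, $\Delta$, $\beta$, or the shock process.*

*Proof.* Let $C$ be the constant of Theorem 5.5, and put

$$M=1+2C/\rho,\qquad\delta_0=(64M)^{-1/\gamma},\qquad\delta_{j+1}=M\delta_j^{1+\gamma}.$$

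By (5.2), after $\lceil\kappa\log^+(2\varepsilon_0/\delta_0)\rceil$ envelope iterations the error is at most $(\delta_0+\varepsilon)/2\le\max\{\delta_0,\varepsilon\}$.

Suppose that the error is at most $\delta_j$ and that $\delta_j>\varepsilon$. A smoothed iteration with $\delta=\delta_j$ brings it to at most $(\delta_{j+1}+\varepsilon)/2\le\max\{\delta_{j+1},\varepsilon\}$. Finally,

$$\delta_j\le M^{1/\gamma}\delta_j=64^{-(1+\gamma)^j/\gamma},$$

which falls below $\varepsilon$ after $O(\gamma^{-1}(1+\log\log(1/\varepsilon)))$ steps. $\square$

**6. Comparison with the standard algorithm.** In this section $K$ is a polytope and constraints are allowed. The pair $(k,y)$ must lie in a compact convex set $\Omega_z\subset K\times K$ that admits some $y$ for every $k\in K$. The return function is continuous and concave, and $V^*$ and $g^*$ refer to this constrained problem.

The standard algorithm starts from the interpolant of a guess $V_0$. It lets $g_{n+1}$ maximize $v+\beta QV_n$ over the feasible set and computes $V_{n+1}$ from (4.2). For $n\ge1$ we have $V_n\le V_{n+1}$ (Santos and Rust (2004), Lemma 4.2), and $V_n\le V^*$ by the concavity of $V^*$.

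**6.1. Concave iterates.** In their Theorem 5.6, Santos and Rust assume that all iterates are concave. We use this hypothesis to obtain a rate that does not involve $h$. Put $D=\sup(V^*-V_1)$.

THEOREM 6.1. *Suppose that $V_n$ is concave for all $n\ge1$, and that $v+\frac\eta2|y|^2$ is concave in $y$ for some $\eta>0$. Let $\varphi\ge0$ be a continuous function on $K$ such that*

(a) $\varphi\ge D$ *on $\partial K$, and $\beta\varphi(g^*(k,z))\le\varphi(k)$ for all $(k,z)$;*

(b) $V^*-\varphi+\frac L2|k|^2$ *is convex for some $L>0$.*

*Then on $K$, for $n\ge1$,*

$$0\le V^*-V_n\le\varphi+q^{n-1}D+\frac{Lh^2}{2(1-\beta)},\qquad q=\frac{\beta^2L}{\beta L+(1-\beta)\eta}.$$

*Proof.* Put $U=V^*-\varphi$, $\delta_n=\sup(U-V_n)^+$, and $\theta=\beta L/(\eta+\beta L)$. By (a) and monotonicity, $U\le V_n$ on $\partial K$.

Fix a vertex $(k,z)$. Let $y=g_{n+1}(k,z)$, $y^*=g^*(k,z)$, and $\xi=y^*-y$. Let $\tau$ be the smallest number in $[\theta,1]$ for which $x=y+\xi/\tau$ lies in $K$. Then $\tau=\theta$ or $x\in\partial K$. Write $f=v(k,\cdot,z)$, $w=QV_n(\cdot,z)$, and $u=QU(\cdot,z)$.

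The point $y+t\xi=(1-t\tau)y+t\tau x$ is feasible for $0<t<1$. Compare it with the maximizer $y$, use the strong concavity of $f$ and the concavity of $w$, divide by $t$, and let $t\to0$. This gives

$$f(y^*)-f(y)\le\beta\tau[w(y)-w(x)]-\tfrac\eta2|\xi|^2.$$

Since $y^*=(1-\tau)y+\tau x$, condition (b) gives

$$u(y^*)\le(1-\tau)u(y)+\tau u(x)+\tfrac L2(1/\tau-1)|\xi|^2,$$

and $\beta L(1/\tau-1)\le\eta$. By (a), $U(k,z)\le f(y^*)+\beta u(y^*)$. Hence

$$U(k,z)\le f(y)+\beta\tau w(y)+\beta(1-\tau)u(y)+\beta\tau(u-w)(x).$$

The last term is at most $\beta\theta\delta_n$ in both cases for $\tau$. Subtract $V_{n+1}(k,z)=f(y)+\beta QV_{n+1}(y,z)$ and use $w\le QV_{n+1}$. At every vertex we obtain

$$U-V_{n+1}\le\beta(1-\theta)\delta_{n+1}+\beta\theta\delta_n.$$

By (b), the same bound holds on $K$ after adding $Lh^2/2$. Therefore

$$(1-\beta+\beta\theta)\delta_{n+1}\le\beta\theta\delta_n+Lh^2/2.$$

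Since $q=\beta\theta/(1-\beta+\beta\theta)$ and $\delta_1\le D$, the result follows by iteration. $\square$

*Remark* 6.2. Let Assumption 2 hold, with $\Omega_z=K\times K$ and $K$ invariant under the unconstrained optimal policy. Suppose that this policy never increases the distance to a closed convex set $K_0\subset K$ lying at distance $d>0$ from $\partial K$. We may take

$$\varphi=D\operatorname{dist}(\cdot,K_0)^2/d^2,\qquad L=2\kappa+2D/d^2,\qquad\eta=1/\Delta.$$

On $K_0$ the rate is then $q\le L/(L+\rho)$. For bounded $D$ this is independent of $h$ and $\Delta$, though not of $\rho$.

For $\ell=1$ the concavity hypothesis can be enforced by replacing $V_n$ with its least concave majorant $W$ before each improvement. The function $W$ is piecewise linear on the same grid. For the constrained Bellman operator, $TW$ is concave and lies above $V_n$ at the vertices. Hence $W\le TW$, so $V_{n+1}\ge W\ge V_n$, and the proof applies with $w=QW$.

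**6.2. A linear-quadratic counterexample.** Let $K=[-1,1]$ and $\Omega=K\times K$, with no shocks, and let

$$(6.1)\qquad v(k,y)=-(y-ak)^2-\tfrac12k^2+\tfrac\beta2y^2,\qquad0<a\le\tfrac1{10}.$$

Then $V^*(k)=-k^2/2$ and $g^*(k)=ak$. The eigenvalues of $-D^2v$ lie in $[0.8,2.2]$ for all $a$ and $\beta$. We now display the dependence of the iterates on $h$.

THEOREM 6.3. *Let $q_0<\beta<1$. For every sufficiently small $a>0$ there is $q\in(q_0,1)$ with the following property. Model* (6.1) *has concave initial guesses $V_0$, arbitrarily close to $V^*$ in the $C^{1,1}$ norm, for which the standard algorithm satisfies*

$$\lim_{h\to0}\,(V^*-V_n^h)(0)=cq^n\qquad\text{for all }n\ge2,$$

*where $c>0$ does not depend on $n$. This holds for every sequence of grids with $h\to0$ and every choice of maximizers.*

*Proof.* Put $E_n^h=V^*-V_n^h$. At each vertex $k$, the point $y=g_{n+1}^h(k)$ minimizes $(y-ak)^2+\beta E_n^h(y)$, and

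$$(6.2)\qquad E_{n+1}^h(k)=(y-ak)^2+\beta E_{n+1}^h(y).$$

The function $E_n^h$ exceeds its interpolant by an amount in $[0,h^2]$.

*Step* 1. *A policy that reproduces itself on a smaller scale.* For $\mu$ near $\sqrt\beta$ define

$$C=\frac{(1-a)^2}{1-\beta},\qquad A(x)=(1-ax)^2+\beta C,$$

$$m(x)=\frac{a(x-\beta/\mu)}{1+\beta a^2},\qquad B(x)=(m(x)-ax)^2+\beta A(m(x)).$$

On $[-3,3]$ let $(\pi,\Psi)=(m,B)$ for $x\le-\mu$, and $(\pi,\Psi)=(1,A)$ for $x>-\mu$. The policy $\pi$ leads to the wrong steady state 1, and $\Psi$ is its loss. As $a\to0$ we have $m\to0$, $A-C\to0$, and $B-C\to-1$, uniformly together with first derivatives.

For $|x|\le3$, consider $J(y)=(y-ax)^2+\beta\Psi(y)$. For small $a$ it is strictly decreasing on $[-3,-\mu]$. On $(-\mu,3]$ its minimizer is $\tilde m(x)=a(x+\beta)/(1+\beta a^2)$. The difference $J(-\mu)-J(\tilde m(x))$ equals

$$\Gamma(x)=(\mu+ax)^2+\beta B(-\mu)-\frac{\beta(1-a^2x)^2}{1+\beta a^2}-\beta^2C.$$

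At $a=0$ the equation $\Gamma(\mu^2)=0$ reads $\mu^2=\beta$. By the implicit function theorem it has a solution $\mu=\mu(a)$ that tends to $\sqrt\beta$ as $a\to0$. Fix this $\mu$ and put $q=\mu^2$.

For small $a>0$, the function $\Gamma$ is strictly increasing on $[-3,3]$. So the minimizer of $J$ is $-\mu$ for $x<\mu^2$ and $\tilde m(x)$ for $x>\mu^2$, and both are minimizers for $x=\mu^2$. For $s\ne0$ write $\pi_s(k)=s\pi(k/s)$, and for a loss function $f$ write $f_s(k)=s^2f(k/s)$. The minimizer just found is $\pi_{-\mu}(x)$ for $|x|\le3\mu$. By scaling, improvement against $\Psi_s$ produces $\pi_{-\mu s}$.

We also need a bound for distant points. Put $\psi(y)=C-2-y^2/4$. For $|x|\le3\le|y|$,

$$(6.3)\qquad(y-ax)^2+\beta\psi(y)\ge9\big((1-a)^2-\tfrac14\big)+\beta C-2\ge\beta C+3>J(0).$$

Say that the policies $g_n^h$ *have scale* $s$, where $0<|s|\le1/4$, if the following holds. Whenever vertices $k_h$ converge along a subsequence to $k$ with $|k|<3|s|$, every limit point of $g_n^h(k_h)$ is a one-sided limit of $\pi_s$ at $k$.

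*Step* 2. *Evaluation.* If the $g_n^h$ have scale $s$, we claim that

(a) $E_n^h\to\Psi_s$ locally uniformly on $\{|k|<3|s|,\ k\ne-\mu s\}$;

(b) $\liminf E_n^h(y_h)\ge\Psi_s(-\mu s)$ whenever $y_h\to-\mu s$;

(c) $E_n^h\ge\psi_s-o(1)$ uniformly on $K$.

Rescale so that $s=1$. The vertices in $[\frac12,\frac32]$ are sent uniformly to $1+o(1)$. By (6.2), $E_n^h(y_h)\to C$ whenever $y_h\to1$. Thus $E_n^h(k_h)\to A(k)$ if $k_h\to k$ and $g_n^h(k_h)\to1$. In particular $E_n^h\to A$ locally uniformly on $(-\mu,3)$. This interval contains the range of $m$, so $E_n^h(k_h)\to B(k)$ if $g_n^h(k_h)\to m(k)$. As $B<A$, we have (a) and (b).

For small $h$ it follows that $E_n^h>\psi$ at the vertices with $|k|\le5/2$. Let $\hat\psi$ be the interpolant of $\psi$. At every other vertex, for all $y$,

$$(y-ak)^2+\beta\hat\psi(y)-\psi(k)\ge\big(\tfrac14-\tfrac{a^2}3\big)k^2-1-o(1)>0.$$

If the minimum $m_0$ of $E_n^h-\psi$ over the vertices were negative, (6.2) would give $m_0\ge\beta m_0$, a contradiction. This proves (c).

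*Step* 3. *Improvement.* Let $k_h\to k$ with $|k|<3\mu|s|$. By (a), the minimal value of $(y-ak_h)^2+\beta E_n^h(y)$ is asymptotically at most the minimum of $(y-ak)^2+\beta\Psi_s(y)$. Here the point $-\mu s$ is approached from the side on which $\Psi_s$ is continuous. By (c) and (6.3), every limit point of the minimizers satisfies $|y|<3|s|$. By (a) and (b), it minimizes the limiting objective. By Step 1, the policies $g_{n+1}^h$ have scale $-\mu s$.

*Step* 4. *The initial guess.* Choose a Lipschitz function $f\ge-2$ on $\mathbb R$ that vanishes outside $[-4,4]$ and satisfies

$$f(y)=\min\{\Psi(y),\ B(-\mu)+7|y+\mu|/\beta\}-C\qquad(|y|\le3).$$

For $|x|\le3$, the function $(y-ax)^2$ has Lipschitz constant less than 7 on $[-3,3]$. Together with (6.3), this shows that $(y-ax)^2+\beta f(y)$ has the same minimizers on $\mathbb R$ as $J$ has on $[-3,3]$.

Take $0<d\le1/4$, and then $s>0$ small. Put

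$$\zeta=\sqrt{d^2+f_s},\qquad\chi(k)=ak+\zeta(k),\qquad E_0(y)=-\frac2\beta\int_0^y\zeta(\chi^{-1}(u))\,du.$$

The Lipschitz constant of $\zeta$ is $O(s/d)$, so $\chi$ is increasing and bi-Lipschitz and maps $K$ into $K$. Moreover, $E_0'=O(d)$, and the Lipschitz constant of $E_0'$ tends to 0 with $s$. Hence $V_0=V^*-E_0$ is concave, and it is as close to $V^*$ in $C^{1,1}$ as we wish.

The derivative in $y$ of $(y-ak)^2+\beta E_0(y)$ is $2a(\chi^{-1}(y)-k)$. So the unique minimizer is $\chi(k)$, and $g_1^h\to\chi$ uniformly on the vertices. By (6.2), $E_1^h$ converges uniformly to the continuous function

$$E_1(k)=\frac{d^2}{1-\beta}+\sum_{t\ge0}\beta^tf_s(\chi^t(k)),$$

where $\chi^t$ is the $t$th iterate. For small $s$, $\chi$ maps $[-4s,1]$ into $(4s,1]$. So each orbit visits $[-4s,4s]$ at most once. Thus $E_1-d^2/(1-\beta)$ equals $f_s$ on that interval and is at least $-2s^2$ elsewhere. As in Step 3, the policies $g_2^h$ have scale $-\mu s$.

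By induction, the $g_n^h$ have scale $(-\mu)^{n-1}s$. By (a), $E_n^h(0)\to s^2q^{n-1}A(0)$ for all $n\ge2$. $\square$

In this example, the number of steps needed to meet any tolerance that vanishes with $h$ tends to infinity. Nor can the standard algorithm satisfy an estimate like that of Theorem 5.5. Since it is at least as fast as successive approximations, $\limsup_{h\to0}\varepsilon_n$ tends to 0 with $n$. Such an estimate would then make this sequence decay faster than geometrically, contrary to Theorem 6.3.

**7. Concluding remarks.** Smoothness and strong concavity do not by themselves make policy iteration fast on fine grids. Policy evaluation can create near-discontinuities, and these can reproduce themselves at each step. The envelope of section 4 removes them and yields a global rate that depends only on the variation of the curvature. Under the additional conditions of section 5.2, smoothing then gives superlinear convergence uniformly in the grid size and the period length.

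The results of section 5 do not cover binding constraints, and the algorithm uses the curvature bounds as inputs. All our upper bounds stop at the level of the discretization error. They count iterations rather than arithmetic operations, and we have not tested the method numerically. The proven order $1+\gamma$ is close to one. It remains open whether the rate $1-1/\kappa$ can be retained under occasionally binding constraints, and what the best uniform order of convergence is.
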